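# Arbitrarily Small Relative Perturbations Give Norm Convergence for the Consistent Extended Split Equality Problem under Any Activation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the extended split equality problem in real Hilbert spaces and assume that it has a solution. Li, Zhou, and Wang proved weak convergence of a self-adaptive algorithm that updates every block at every iteration. We add an explicit perturbation whose norm is at most $\eta$ times that of the current step, for any prescribed $\eta\in(0,1)$. The iterates then converge in norm for every order of activation of the blocks, with no bound on idle times. The limit is a solution whenever the groups of blocks whose stepsizes have infinite sum connect all blocks. No anchor, operator norm, or additional subproblem is used. The number of stored vectors tends to infinity, but may do so arbitrarily slowly. With logarithmic memory and stepsizes bounded below, we obtain a complexity bound in rounds of activation that does not depend on their lengths. The size of the perturbation is sharp: for the constant stepsize $1/2$, no prescribed null sequence can replace $\eta$. The convergence theorem extends to quasinonexpansive mappings that are closed at zero but need not be demiclosed.

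## 1. Introduction

Let $H,H_1,\dots,H_n$ be real Hilbert spaces, let $C_i\subset H_i$ be nonempty closed convex sets, and let $A_i:H_i\to H$ be bounded linear operators. The extended split equality problem (ESEP) of Che, Chen, and Li [3] is

$$\text{to find } x_i\in C_i\ (1\le i\le n)\ \text{ with }\ A_1x_1=\dots=A_nx_n. \tag{1}$$

It contains the split feasibility problem of Censor and Elfving [1] and the split equality problem of Moudafi [2]. When $C_i=\operatorname{Fix}(G_i)$ for given mappings $G_i$, it is called the extended split equality fixed point problem (ESEFPP).

Li, Zhou, and Wang [4] studied the iteration

$$\omega_k=\frac1n\sum_{i=1}^nA_ix_i^k,\qquad x_i^{k+1}=x_i^k-\lambda_k\big(x_i^k-P_{C_i}x_i^k+A_i^*(A_ix_i^k-\omega_k)\big). \tag{2}$$

Their stepsizes are bounded away from zero and, as in López et al. [5], require no operator norms. Their main result [4, Theorem 12] is that (2) converges weakly when (1) is consistent. They also proved norm convergence of an anchored variant [4, Theorem 14] and weak convergence of a variant for demiclosed quasinonexpansive mappings [4, Theorem 16].

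Projection methods need not converge in norm [6, 7], and Bauschke and Tung [8] recently showed that Cesàro averaging does not repair this. The usual remedies are Halpern's anchor [9], vanishing Tikhonov regularization (see [10] for recent work), and hybrid projections of Haugazeau type [11]. For strongly convergent split equality methods, see also [12].

A second difficulty arises when only some constraints are used at each iteration. Convergence theorems in Hilbert space then typically bound the time between activations [13, 14] or assume regularity of the sets [15]. Without such assumptions, even products of projections onto three subspaces can diverge in norm [16].

The closest result to ours in generality is the shrinking projection method of Takahashi, Takeuchi, and Kubota [17]. It retains all earlier cuts, so its iterates are Cauchy in whatever order the cuts arrive. However, its $k$th iteration requires a projection onto an intersection of $k$ half-spaces in the product space.

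We show that a small explicit perturbation of (2) removes both difficulties. For a consistent problem we prove the following.

* For any $\eta\in(0,1)$, a perturbation of at most $\eta$ times the current step gives norm convergence for every activation order (Theorem 11). Each block computes the perturbation from its own past steps, and inactive blocks do nothing. The limit satisfies the constraints of every group of blocks whose stepsizes have infinite sum.
* With $O(\log k)$ stored vectors per block and stepsizes bounded below, all but $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ rounds consist of $O(\varepsilon)$-feasible iterates, however long the rounds are (Theorem 12).
* If all blocks are active, the stepsizes are bounded below, and a linear error bound holds, then convergence is linear (Theorem 13).
* For (2) with $\lambda_k=1/2$, no prescribed sequence $\eta_k\to0$ can replace $\eta$, however the perturbations are chosen (Theorem 20). In particular, (2) itself need not converge in norm.

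The method is not accelerated, and its limit need not be the solution nearest to the starting point. Its memory is unbounded, although it may grow as slowly as desired.

The perturbation is built from the stop operators of the Prandtl–Ishlinskii model of hysteresis [18]. Their dissipation estimate is classical, and is related to the finite length of Fejér sequences whose target set has an interior point [19]. We know of no earlier use of these operators to force norm convergence of an iterative method.

Section 2 collects the tools, including a general convergence principle. Sections 3 and 4 treat the ESEP and the ESEFPP. Section 5 gives applications, and Section 6 contains the example proving sharpness.

## 2. Preliminaries

We write $\mathcal H=H_1\times\dots\times H_n$, with $\|x\|^2=\sum_i\|x_i\|^2$. The projection onto the closed ball of radius $r$ about zero is denoted by $\Pi_r$.

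**Definition 1.** A mapping $G$ with a fixed point is *quasinonexpansive* if $\|Gx-z\|\le\|x-z\|$ for all $x$ and all $z\in\operatorname{Fix}(G)$. It is *closed at zero* if $u_k\to u$ and $u_k-Gu_k\to0$, both in norm, imply $Gu=u$. It is *demiclosed at zero* if the same conclusion holds when $u_k$ converges to $u$ only weakly.

**Lemma 2** (see [19]). *Let $C$ be a nonempty closed convex set and let $G$ be quasinonexpansive.*

1. *For $z\in C$, we have $\langle x-P_Cx,x-z\rangle\ge\|x-P_Cx\|^2$. Equivalently, $\|P_Cx-z\|^2\le\|x-z\|^2-\|x-P_Cx\|^2$.*
2. *Both $P_C$ and $\mathrm{Id}-P_C$ are nonexpansive, and the latter is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,C)^2$.*
3. *For $z\in\operatorname{Fix}(G)$, we have $\langle x-Gx,x-z\rangle\ge\frac12\|x-Gx\|^2$.*

**Lemma 3.** *Let $\|y\|\le r$, $y^+=\Pi_r(y+d)$, and $p=y+d-y^+$. Then $\|p\|\le\|d\|$, and for every $b$,*

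$$\|y^+-b\|^2\le\|y+d-b\|^2-2(r-\|b\|)\|p\|.$$

*Proof.* The number $\|p\|$ is the distance from $y+d$ to a ball containing $y$, so $\|p\|\le\|d\|$. Since $\langle p,y^+\rangle=r\|p\|$, the second claim follows by expanding $\|(y^+-b)+p\|^2$. ∎

Throughout the paper, fix $\eta\in(0,1)$ and three sequences:

* weights $w_j>0$ with $\sum_{j\ge1}w_j\le\eta$;
* nonincreasing radii $r_j>0$ with $r_j\to0$;
* nondecreasing positive integers $J_k$ with $J_k\to\infty$.

Put $W_k=\sum_{j\le J_k}w_j$.

**Definition 4.** Let $x^1\in\mathcal H$, and let $d^1,d^2,\ldots\in\mathcal H$ be steps, which may depend on the iterates. Start with $y_{ij}^1=0\in H_i$ for all $i,j$. The *clipped update* is

$$\begin{cases}
y_{ij}^{k+1}=\Pi_{r_j}(y_{ij}^k+d_i^k), & j\le J_k,\\[2pt]
p_{ij}^k=y_{ij}^k+d_i^k-y_{ij}^{k+1}, & j\le J_k,\\[2pt]
x_i^{k+1}=x_i^k+d_i^k-\sum_{j\le J_k}w_jp_{ij}^k.
\end{cases}\tag{3}$$

For $j>J_k$ we set $y_{ij}^{k+1}=p_{ij}^k=0$.

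Thus block $i$ stores $J_k$ auxiliary vectors, and none of its variables changes when $d_i^k=0$. By Lemma 3,

$$\|x_i^{k+1}-x_i^k-d_i^k\|\le\eta\|d_i^k\|. \tag{4}$$

We write $y_j^k=(y_{1j}^k,\dots,y_{nj}^k)$ and

$$\Delta_k(z)=\|x^k-z\|^2-\|x^k+d^k-z\|^2,\qquad Q_k=2\sum_{i,j}w_jr_j\|p_{ij}^k\|.$$

Let $\mathcal B_k$ be the set of arrays $b=(b_{ij})$ with $b_{ij}\in H_i$, $\|b_{ij}\|\le r_j$, and $b_{ij}=0$ for $j>J_k$. Then $y^k\in\mathcal B_k\subset\mathcal B_{k+1}$.

**Lemma 5.** *For $z\in\mathcal H$ and $b\in\mathcal B_k$, define*

$$E_k(z,b)=\Big\|x^k-z-\sum_jw_j(y_j^k-b_j)\Big\|^2+(1-W_k)\sum_jw_j\|y_j^k-b_j\|^2.$$

*Then*

$$(1-\eta)\|x^k-z\|^2\le E_k(z,b), \tag{5}$$

$$E_{k+1}(z,b)\le E_k(z,b)-(1-W_k)\Big(\Delta_k(z)+2\sum_{i,j}w_j(r_j-\|b_{ij}\|)\|p_{ij}^k\|\Big). \tag{6}$$

*Proof.* Write $W=W_k$ and $d=d^k$, and let $c$ be the vector in the first norm of $E_k(z,b)$. All sums below run over $j\le J_k$. We have

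$$x^k-z=(1-W)\frac{c}{1-W}+\sum_jw_j(y_j^k-b_j).$$

Convexity of the squared norm gives $\|x^k-z\|^2\le E_k(z,b)/(1-W)$, which proves (5).

By (3), the vector in the first norm of $E_{k+1}(z,b)$ is $c+(1-W)d$. Expanding the squares, we obtain

$$\begin{aligned}
&\|c+(1-W)d\|^2+(1-W)\sum_jw_j\|y_j^k+d-b_j\|^2\\
&\qquad=E_k(z,b)+(1-W)\big(2\langle x^k-z,d\rangle+\|d\|^2\big)\\
&\qquad=E_k(z,b)-(1-W)\Delta_k(z).
\end{aligned}$$

Now apply Lemma 3 to each $y_{ij}^k$ and use $1-W_{k+1}\le1-W$. This gives (6). ∎

**Lemma 6.** *If $k\le l$ and $j\le J_k$, then for every block $i$,*

$$\|x_i^l-x_i^k\|\le4r_j+\frac1{w_jr_j}\sum_{s=k}^{l-1}Q_s. \tag{7}$$

*Proof.* We omit the index $i$. Put $Q=\sum_{s=k}^{l-1}Q_s$, and put $D_t=\sum_{s=k}^{t-1}d^s$ for $k\le t\le l$. By (3),

$$D_t=y_j^t-y_j^k+\sum_{s=k}^{t-1}p_j^s,\qquad\text{so}\qquad\|D_t\|\le2r_j+\frac{Q}{2w_jr_j}. \tag{8}$$

For $h>j$, let $t_h$ be the first $t\in[k,l)$ with $J_t\ge h$, and let $t_h=l$ if there is none. Then

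$$\sum_{s=k}^{l-1}p_h^s=D_l-D_{t_h}-(y_h^l-y_h^{t_h}).$$

Summing the last line of (3) therefore gives

$$\begin{aligned}
x^l-x^k={}&\Big[\Big(1-\sum_{h>j}w_h\Big)D_l+\sum_{h>j}w_hD_{t_h}\Big]\\
&+\sum_{h>j}w_h(y_h^l-y_h^{t_h})-\sum_{h\le j}w_h\sum_{s=k}^{l-1}p_h^s.
\end{aligned}$$

The bracket is a convex combination of vectors bounded by (8). The second term has norm at most $2r_j$, since $r_h\le r_j$ for $h>j$. The last term has norm at most $Q/(2r_j)$, since $r_h\ge r_j$ for $h\le j$. Adding these bounds and using $w_j<1$ proves (7). ∎

These two lemmas yield the convergence principle.

**Proposition 7.** *Suppose that some $z\in\mathcal H$ satisfies $\|x^k+d^k-z\|\le\|x^k-z\|$ for all $k$. Then the sequence $\{x^k\}$ in (3) converges in norm, $d^k\to0$, and*

$$\sum_{k\ge1}\big(\Delta_k(z)+Q_k\big)\le\frac{\|x^1-z\|^2}{1-\eta}. \tag{9}$$

*Proof.* Take $b=0$ in (6) and sum over $k$. Since $E_1(z,0)=\|x^1-z\|^2$ and $\Delta_k(z)\ge0$, we obtain (9).

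Fix $j$. We have $J_k\ge j$ for large $k$, and the tails of $\sum Q_k$ tend to zero. Hence (7) gives

$$\limsup_{k\to\infty}\ \sup_{l\ge k}\|x_i^l-x_i^k\|\le4r_j.$$

Letting $j\to\infty$ shows that each $\{x_i^k\}$ is Cauchy. Finally, (4) gives $(1-\eta)\|d^k\|\le\|x^{k+1}-x^k\|\to0$. ∎

The next lemma is needed only in Section 6. Its proof is the mean width argument of Manselli and Pucci [20] and Daniilidis et al. [21]; see [22] for gradient descent.

**Lemma 8.** *Let $\psi$ be a convex function on a Hilbert space whose gradient is $1$-Lipschitz and takes values in a subspace $Y$ of finite dimension $N\ge1$. Suppose that $T=\mathrm{Id}-\nabla\psi$ is nonexpansive and $T0=0$. Then there is a $1$-Lipschitz function $\Phi$ such that*

$$0\le\Phi(x)\le\|x\|,\qquad\Phi(x)-\Phi(Tx)\ge c\|x-Tx\|,$$

*where $c>0$ depends only on $N$.*

*Proof.* Let $\mu$ be the uniform probability measure on the unit sphere of $Y$, and set

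$$\Phi(x)=\int\sup_{j\ge0}\langle u,T^jx\rangle\,d\mu(u).$$

The Lipschitz property and the upper bound follow from the assumptions on $T$. The lower bound follows from $\int\langle u,x\rangle\,d\mu(u)=0$.

Convexity and the descent lemma give, for all $v$,

$$\psi(Tx)\le\psi(v)+\tfrac12\|x-v\|^2-\tfrac12\|Tx-v\|^2.$$

Thus $\psi(T^jx)$ is nonincreasing, and $\|T^jx-T^lx\|\le\|x-T^lx\|$ for $j\le l$. For $b_j=T^jx-x\in Y$, this reads

$$\langle b_j,b_l\rangle\ge\tfrac12\|b_j\|^2\qquad(1\le j\le l).$$

We may assume $b_1\ne0$. Then $\|b_l\|\ge\|b_1\|/2$, and the unit vectors $b_l/\|b_l\|$ have nonnegative inner products with one another. By Carathéodory's theorem, every point of their convex hull has norm at least $\gamma=(N+1)^{-1/2}$. Normalizing the point of least norm in the closed convex hull gives a unit vector $q$ with $\langle q,b_l\rangle\ge\gamma\|b_l\|$ for all $l\ge1$.

If $\|u+q\|\le\gamma/2$, it follows that $\langle u,b_l\rangle\le-\gamma\|b_1\|/4$ for all $l\ge1$. On this spherical cap, deleting the term $j=0$ lowers the supremum by at least $\gamma\|b_1\|/4$. Elsewhere it cannot raise the supremum. We may therefore take $c$ to be $\gamma/4$ times the measure of the cap. ∎

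## 3. Iterative Algorithm for ESEP

Let $\Omega$ be the solution set of (1), and put $M=\max_i\|A_i\|$. A *group* is a nonempty set $I\subset\{1,\dots,n\}$. Define

$$\omega_I(x)=\frac1{|I|}\sum_{i\in I}A_ix_i,\qquad F_I(x)=\sum_{i\in I}\big(\|x_i-P_{C_i}x_i\|^2+\|A_ix_i-\omega_I(x)\|^2\big).$$

A family of groups *connects the blocks* if it covers $\{1,\dots,n\}$ and the graph joining any two indices in a common group is connected.

**Algorithm 9.** *Initialization:* fix $\rho\in(0,2)$ and any $x^1\in\mathcal H$.

*Iteration step:* given any group $I_k$, put $\omega_k=\omega_{I_k}(x^k)$ and

$$g_i^k=\begin{cases}x_i^k-P_{C_i}x_i^k+A_i^*(A_ix_i^k-\omega_k),&i\in I_k,\\0,&i\notin I_k.\end{cases}\tag{10}$$

Choose $\lambda_k\ge0$ with

$$\lambda_k\|g^k\|^2\le\rho F_{I_k}(x^k), \tag{11}$$

and apply (3) with $d^k=-\lambda_kg^k$.

When all blocks are active, $x^k+d^k$ is exactly the update (2). The stepsizes of [4, (16)] satisfy (11) with $\rho=2\delta_2$, where $\delta_2<1$ is the constant used there. We omit the stopping test of [4], because equality of the images $A_ix_i^k$ does not imply $x_i^k\in C_i$.

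**Lemma 10.** *Assume $\Omega\ne\emptyset$. Then*

$$\Delta_k(z)\ge(2-\rho)\lambda_kF_{I_k}(x^k)\qquad(z\in\Omega). \tag{12}$$

*The choice $\lambda_k=\rho F_{I_k}(x^k)/\|g^k\|^2$, with $\lambda_k=\rho$ when $g^k=0$, satisfies (11) and $\lambda_k\ge\rho/(1+M^2)$.*

*Proof.* The vectors $A_iz_i$ coincide, and $\sum_{i\in I_k}(A_ix_i^k-\omega_k)=0$. Hence

$$\sum_{i\in I_k}\langle A_ix_i^k-\omega_k,A_ix_i^k-A_iz_i\rangle=\sum_{i\in I_k}\|A_ix_i^k-\omega_k\|^2. \tag{13}$$

Together with Lemma 2, this gives $\langle g^k,x^k-z\rangle\ge F_{I_k}(x^k)$. Since

$$\Delta_k(z)=2\lambda_k\langle g^k,x^k-z\rangle-\lambda_k^2\|g^k\|^2,$$

inequality (12) follows from (11). The last claim follows from the Cauchy–Schwarz bound $\|g^k\|^2\le(1+M^2)F_{I_k}(x^k)$. ∎

Call a group $I$ *persistent* if $\sum_{k:I_k=I}\lambda_k=\infty$. For the stepsizes of Lemma 10, this holds exactly when $I$ is used infinitely often. Put $R=\operatorname{dist}(x^1,\Omega)$.

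**Theorem 11.** *Assume $\Omega\ne\emptyset$. For every choice of the groups $I_k$ and of stepsizes satisfying (11), the sequence generated by Algorithm 9 converges in norm to a point $x^*$. Furthermore:*

1. *$F_I(x^*)=0$ for every persistent group $I$.*
2. *If the persistent groups connect the blocks, then $x^*\in\Omega$. In that case $\|x_i^k-P_{C_i}x_i^k\|\to0$ and $\|A_ix_i^k-\omega_k\|\to0$ for every $i$.*
3. *The iterates satisfy $x_i^{k+1}=x_i^k-\lambda_kg_i^k+e_i^k$ with $\|e_i^k\|\le\eta\lambda_k\|g_i^k\|$, and*

$$\sum_{k\ge1}\lambda_kF_{I_k}(x^k)\le\frac{R^2}{(1-\eta)(2-\rho)}. \tag{14}$$

*Proof.* By (12), Proposition 7 applies with $z=P_\Omega x^1$. It gives norm convergence and (14). The bound on $e_i^k$ is (4).

If $I$ is persistent, then (14) forces $F_I(x^k)\to0$ along a subsequence. Since $F_I$ is continuous, $F_I(x^*)=0$. Thus $x_i^*\in C_i$ for $i\in I$, and the images $A_ix_i^*$ agree within $I$. If the persistent groups connect the blocks, all these images agree, so $x^*\in\Omega$. The two remaining limits follow by continuity. ∎

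For a quantitative version we use the parameters

$$w_j=\frac{\eta}{j(j+1)},\qquad r_j=2^{-j},\qquad J_k=1+\lfloor\log_2k\rfloor. \tag{15}$$

A *round* is a finite interval of iterations whose groups connect the blocks. Its length is unrestricted.

**Theorem 12.** *Assume $\Omega\ne\emptyset$ and use (15). For $\varepsilon\in(0,1]$, put $j=\lceil\log_2(5/\varepsilon)\rceil$ and*

$$N(\varepsilon)=\frac5\varepsilon+\frac{100\,j(j+1)R^2}{\eta(1-\eta)\varepsilon^2}.$$

1. *If $k_1<l_1\le k_2<l_2\le\dots\le k_S<l_S$ and $\max_i\|x_i^{l_s}-x_i^{k_s}\|>\varepsilon$ for every $s$, then $S\le N(\varepsilon)$.*
2. *Suppose that $\lambda_k\ge\underline\lambda>0$ for all $k$. In any family of disjoint rounds, all but at most*

$$N(\varepsilon)+\frac{R^2}{(1-\eta)(2-\rho)\underline\lambda\,\varepsilon^2}$$

*rounds consist entirely of iterates satisfying*

$$\max_i\operatorname{dist}(x_i^k,C_i)\le2\varepsilon,\qquad\max_{i,i'}\|A_ix_i^k-A_{i'}x_{i'}^k\|\le2(n-1)(1+M)\varepsilon.$$

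*Proof.* (1) We have $\varepsilon/10<r_j\le\varepsilon/5$. Fewer than $5/\varepsilon$ of the intervals start before time $2^{j-1}$. For each of the others, $J_{k_s}\ge j$, and (7) implies

$$\sum_{t=k_s}^{l_s-1}Q_t>w_jr_j^2.$$

By (9), their number is at most $R^2/((1-\eta)w_jr_j^2)$. This proves the bound.

(2) Discard every round that contains two iterates differing by more than $\varepsilon$ in some block. Also discard every round that contains a time $t$ with $F_{I_t}(x^t)>\varepsilon^2$. Part (1) and (14) bound the number discarded as claimed.

Let $k$ lie in a remaining round. Each block $i$ is active at some time $t$ of that round, so

$$\operatorname{dist}(x_i^k,C_i)\le\|x_i^k-x_i^t\|+\operatorname{dist}(x_i^t,C_i)\le2\varepsilon.$$

If $i,i'\in I_t$, comparison with $\omega_t$ gives $\|A_ix_i^k-A_{i'}x_{i'}^k\|\le2(1+M)\varepsilon$. Any two blocks are joined by a chain of at most $n-1$ such pairs. ∎

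The bound in part (1) depends on the problem only through $R$. We next show that the perturbation preserves linear convergence.

**Theorem 13.** *Assume $\Omega\ne\emptyset$, $I_k=\{1,\dots,n\}$, and $\lambda_k\ge\underline\lambda>0$ for all $k$. Write $F=F_{\{1,\dots,n\}}$. Suppose that, for some $\kappa>0$, the error bound $\operatorname{dist}(x,\Omega)^2\le\kappa F(x)$ holds on a ball containing the iterates. With $\tau=\min\{1,(2-\rho)\underline\lambda/\kappa\}$, we have*

$$\|x^k-x^*\|^2\le\frac{4R^2}{1-\eta}\big(1-(1-\eta)\tau\big)^{k-1}.$$

*Proof.* Let $h_k=\inf\{E_k(z,b):z\in\Omega,\ b\in\mathcal B_k\}$. The choice $z=P_\Omega x^k$, $b=y^k$ gives

$$h_k\le\operatorname{dist}(x^k,\Omega)^2\le\kappa F(x^k).$$

In particular, $h_1\le R^2$. By (6) and (12),

$$h_{k+1}\le h_k-(1-\eta)(2-\rho)\underline\lambda F(x^k)\le\big(1-(1-\eta)\tau\big)h_k.$$

For $z\in\Omega$, $b\in\mathcal B_k$, and $l\ge k$, inequalities (5) and (6) give $(1-\eta)\|x^l-z\|^2\le E_k(z,b)$. Use this for $l=k$ and for $l\to\infty$, apply the triangle inequality, and take the infimum over $(z,b)$. We obtain $(1-\eta)\|x^k-x^*\|^2\le4h_k$, which completes the proof. ∎

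**Remark 14.** For (2), inequality (12) gives the factor $1-\tau$, so the factor in Theorem 13 is arbitrarily close to the unperturbed one. In contrast, the anchored iteration [4, Algorithm 13] has the form $x^{k+1}=\alpha_kv+(1-\alpha_k)u^k$, where $\sum\alpha_k=\infty$ and $\|u^k-x^*\|\le\|x^k-x^*\|$. Hence

$$\alpha_k\|v-x^*\|\le\|x^{k+1}-x^*\|+\|x^k-x^*\|.$$

If $v\notin\Omega$, its errors are not summable, so it cannot converge linearly.

## 4. Iterative Algorithm for ESEFPP

Let $G_i:H_i\to H_i$ be quasinonexpansive, and let $\widetilde\Omega$ be the solution set of (1) with $C_i=\operatorname{Fix}(G_i)$. Put

$$\widetilde F_I(x)=\sum_{i\in I}\big(\tfrac12\|x_i-G_ix_i\|^2+\|A_ix_i-\omega_I(x)\|^2\big).$$

**Algorithm 15.** *Initialization:* fix $\rho\in(0,2)$ and any $x^1\in\mathcal H$.

*Iteration step:* given any group $I_k$, define $g^k$ by (10) with $G_i$ in place of $P_{C_i}$. Choose $\alpha_k\in[0,1]$ and $\lambda_k\ge0$ with $\lambda_k\|g^k\|^2\le\rho\widetilde F_{I_k}(x^k)$. Put $u^k=x^k-\lambda_kg^k$ and apply (3) with

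$$d_i^k=\begin{cases}\alpha_ku_i^k+(1-\alpha_k)G_iu_i^k-x_i^k,&i\in I_k,\\0,&i\notin I_k.\end{cases}$$

When all blocks are active, $x^k+d^k$ is the update [4, (63)], and the stepsizes [4, (64)] are admissible with $\rho=2\delta_2$.

**Theorem 16.** *Assume that $\widetilde\Omega\ne\emptyset$ and that each $G_i$ is quasinonexpansive. Then every sequence generated by Algorithm 15 converges in norm. If each $G_i$ is closed at zero and the persistent groups connect the blocks, the limit belongs to $\widetilde\Omega$.*

*Proof.* Let $z\in\widetilde\Omega$. Lemma 2(3) and (13) give $\langle g^k,x^k-z\rangle\ge\widetilde F_{I_k}(x^k)$. Since the $G_i$ are quasinonexpansive,

$$\|x^k+d^k-z\|^2\le\|u^k-z\|^2\le\|x^k-z\|^2-(2-\rho)\lambda_k\widetilde F_{I_k}(x^k).$$

By Proposition 7, $x^k$ converges in norm to some $x^*$, and $\sum_k\lambda_k\widetilde F_{I_k}(x^k)<\infty$. For a persistent group $I$, therefore, $\widetilde F_I(x^k)\to0$ along a subsequence. Closedness at zero gives $G_ix_i^*=x_i^*$ for $i\in I$, and the images $A_ix_i^*$ agree within $I$ by continuity. Connectivity now gives $x^*\in\widetilde\Omega$. ∎

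**Remark 17.** Closedness at zero holds for all continuous mappings and is strictly weaker than demiclosedness. For example, let $(f_s)$ be the standard basis of $\ell^2$, and put

$$\varphi(x)=\min\Big\{1,\ \inf_{s\ge2}\big(\|x-f_1-f_s\|+1/s\big)\Big\},\qquad Gx=(1-\varphi(x))x.$$

The function $\varphi$ is continuous and positive. Hence $G$ is continuous and quasinonexpansive, with $\operatorname{Fix}(G)=\{0\}$. It is not demiclosed at zero, because the approximate fixed points $f_1+f_s$ converge weakly to $f_1$.

## 5. Applications

*5.1. Split Equality Problem.* Let $n=2$ and assume that (1) is consistent. Either block may perform any number of private steps between two joint steps. By Theorem 11, the iterates converge in norm to a solution provided that the stepsizes of the joint steps have infinite sum.

*5.2. Unrestricted Products.* Proposition 7 applies to any number of mappings, and they need not be averaged.

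**Corollary 18.** *Let $(T_a)$ be any family of quasinonexpansive mappings on $\mathcal H$ that are closed at zero and have a common fixed point. Let $a_1,a_2,\dots$ be any sequence of indices, and apply (3) with $d^k=T_{a_k}x^k-x^k$. Then*

$$\|x^{k+1}-T_{a_k}x^k\|\le\eta\|x^k-T_{a_k}x^k\|,$$

*and $x^k$ converges in norm to a point fixed by every mapping that is used infinitely often.*

*Proof.* The inequality follows from (4). Proposition 7 gives norm convergence and $d^k\to0$. Closedness at zero identifies the limit. ∎

This covers products of projections, in any order, onto closed convex sets with a common point. Without the perturbation, the conclusion fails for two convex sets [6] and for three subspaces [16].

*5.3. Least-Squares Solutions.* Suppose that (1) is possibly inconsistent, but that $\psi=\frac12F_{\{1,\dots,n\}}$ has a minimizer. Its gradient is given by (10) with all blocks active and is $(1+M^2)$-Lipschitz. For a constant $\lambda\in(0,2/(1+M^2)]$, the mapping $\mathrm{Id}-\lambda\nabla\psi$ is nonexpansive by the Baillon–Haddad theorem [19]. Corollary 18 then gives norm convergence of the clipped iteration to a minimizer of $\psi$. This application does require a bound for $M$.

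## 6. An Example Proving Sharpness

The construction follows Hundal's idea [6] of leading an orbit along successive quarter circles. Averaged projections were treated in [7]. Here the example must also withstand every perturbation of a prescribed vanishing relative size.

**Example 19.** Let $(f_s)$ be the standard basis of $\ell^2$. Divide the quarter circle from $f_s$ to $f_{s+1}$ into $N_s$ equal arcs, where the $N_s$ are so large that

$$\prod_{s\ge1}\cos^{N_s}\Big(\frac{\pi}{2N_s}\Big)\ge\frac12.$$

List the division points in order as $u_1=f_1,u_2,\dots$. If $u_{m+1}=\cos\theta\,f_s+\sin\theta\,f_{s+1}$ with $0<\theta\le\pi/2$, put

$$\nu_m=-\sin\theta\,f_s+\cos\theta\,f_{s+1}.$$

Define $v_1=u_1$ and $v_{m+1}=\langle v_m,u_{m+1}\rangle u_{m+1}$. Then $1/2\le\|v_m\|\le1$, and for suitable $a_m>0$,

$$v_m=v_{m+1}-a_m\nu_m,\qquad\langle\nu_m,v_{m+1}\rangle=0,\qquad\langle\nu_m,v_l\rangle\ge0\quad(l>m). \tag{16}$$

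Let $\sigma_1\ge\sigma_2\ge\dots>0$ be numbers to be chosen. In $H_1=\ell^2\times\mathbb R$, define

$$K_m=\{(\xi,t):t\ge0,\ t+\sigma_l\langle\nu_l,\xi\rangle\ge0\text{ for }1\le l\le m\},\qquad C_1=\bigcap_{m\ge0}K_m.$$

For $n\ge2$, take $H=\mathbb R$ and $A_1(\xi,t)=\sqrt{n/(n-1)}\,t$. For $i\ge2$, take $H_i=C_i=\mathbb R$ and $A_i=0$. Zero solves this ESEP. The starting point is $x_1^1=(v_1,0)$, with $x_i^1=0$ for $i\ge2$.

With all blocks active and $V=\ell^2\times\{0\}$, formula (10) becomes

$$g_1=(x_1-P_{C_1}x_1)+(x_1-P_Vx_1),\qquad g_i=0\quad(i\ge2).$$

Moreover, $\sum_i\|A_ix_i-\omega\|^2=t^2$ and $\|g\|^2\le\frac32\big(2\operatorname{dist}(x_1,C_1)^2+t^2\big)$. Hence $\lambda_k=1/2$ satisfies the stepsize bound of [4, (16)] with $\rho_k=0.9$.

**Theorem 20.** *Let $n\ge2$, and let $\eta_k\in[0,1]$ tend to zero. The numbers $\sigma_m$ in Example 19 can be chosen so that, with all blocks active and from the given starting point, no sequence satisfying*

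$$x^{k+1}=x^k-\tfrac12g^k+e^k,\qquad\|e^k\|\le\eta_k\big\|\tfrac12g^k\big\|, \tag{17}$$

*converges in norm.*

*Proof.* We consider only the first block and omit its index. Put

$$T=\tfrac12(P_{C_1}+P_V),\qquad T_m=\tfrac12(P_{K_m}+P_V),\qquad\bar v_m=(v_m,0).$$

These mappings are nonexpansive and fix zero. By (17),

$$\|x^{k+1}-Tx^k\|\le\eta_k\|x^k-Tx^k\|. \tag{18}$$

*Step 1: comparison of $T$ and $T_m$.* If $\|x\|\le2$, then $P_{K_m}x+(0,2\sigma_{m+1})\in C_1$. The distances from $x$ to $C_1$ and to $K_m$ are therefore at most $2$ and differ by at most $2\sigma_{m+1}$. By Lemma 2(1),

$$\|P_{C_1}x-P_{K_m}x\|^2\le\operatorname{dist}(x,C_1)^2-\operatorname{dist}(x,K_m)^2\le8\sigma_{m+1}.$$

Consequently,

$$\|Tx-T_mx\|\le\sqrt{2\sigma_{m+1}}\qquad(\|x\|\le2,\ m\ge0). \tag{19}$$

*Step 2: the orbit of $T_m$.* Let $m\ge1$ and $\sigma=\sigma_m$. Consider $x=(v_{m+1}-a\nu_m,t)$ with $0\le a\le a_m$ and $0\le t\le\sigma a/2$. Its projection onto the $m$th half-space defining $K_m$ is

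$$(v_{m+1}-a'\nu_m,\ \sigma a'),\qquad0\le a'=\frac{a+\sigma t}{1+\sigma^2}\le\frac{1+\sigma^2/2}{1+\sigma^2}\,a.$$

The first component lies on the segment $[v_m,v_{m+1}]$. By (16), this point belongs to $K_m$, so it equals $P_{K_m}x$. Thus $T_mx$ has the same form as $x$, with parameters

$$a^+=\frac{a+a'}2,\qquad t^+=\frac{\sigma a'}2\le\frac{\sigma a^+}2.$$

The parameter $a$ decreases geometrically, and so $T_m^j\bar v_m\to\bar v_{m+1}$ as $j\to\infty$.

*Step 3: choice of parameters.* Lemma 8 applies to $T_m$, with

$$\psi=\tfrac14\big(\operatorname{dist}(\cdot,K_m)^2+\operatorname{dist}(\cdot,V)^2\big),\qquad Y=\operatorname{span}\{\nu_1,\dots,\nu_m\}\times\mathbb R.$$

It supplies a function $\Phi_m$ and a constant $c_m>0$. The constant does not depend on the numbers $\sigma_l$.

Put $\varepsilon_m=2^{-m}/100$ for $m\ge0$. Choose $k_1$ so that $\eta_k\le c_1\varepsilon_1$ for $k\ge k_1$. Then choose $\sigma_1$ with $3^{k_1}\sqrt{2\sigma_1}\le\varepsilon_0$.

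Given $k_m$ and $\sigma_1,\dots,\sigma_m$, Step 2 allows us to choose $k_{m+1}>k_m$ with

$$\sup_{k\ge k_{m+1}}\eta_k\le c_{m+1}\varepsilon_{m+1},\qquad\big\|T_m^{\,k_{m+1}-k_m}\bar v_m-\bar v_{m+1}\big\|\le\varepsilon_m. \tag{20}$$

Then choose $\sigma_{m+1}\in(0,\sigma_m]$ with

$$(k_{m+1}-k_m)\sqrt{2\sigma_{m+1}}\le\varepsilon_m. \tag{21}$$

*Step 4: every perturbed orbit follows the points $\bar v_m$.* We claim that

$$\|x^{k_m}-\bar v_m\|\le\varepsilon_0+6\sum_{1\le l<m}\varepsilon_l<0.07. \tag{22}$$

Put $\delta=\sqrt{2\sigma_1}$. Since $T_0x^1=x^1$, inequality (19) gives $\|x^1-Tx^1\|\le\delta$. The mapping $\mathrm{Id}-T$ is nonexpansive, so (18) implies

$$\|x^{k+1}-x^1\|+\delta\le3\big(\|x^k-x^1\|+\delta\big).$$

This proves (22) for $m=1$.

Assume (22) for $m$. Let $k_m<l\le k_{m+1}$, and suppose that $\|x^k\|\le2$ for $k_m\le k<l$. By (22), this holds when $l=k_m+1$. Put

$$L=\sum_{k=k_m}^{l-1}\|x^k-T_mx^k\|,\qquad P=\sum_{k=k_m}^{l-1}\|x^{k+1}-T_mx^k\|.$$

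Inequalities (18), (19), and (21), together with the choice of $k_m$, give

$$P\le2\varepsilon_m+c_m\varepsilon_mL.$$

On the other hand, Lemma 8 gives

$$c_mL\le\sum_{k=k_m}^{l-1}\big(\Phi_m(x^k)-\Phi_m(T_mx^k)\big)\le\Phi_m(x^{k_m})-\Phi_m(x^l)+P\le2+P.$$

It follows that $P\le4\varepsilon_m/(1-\varepsilon_m)\le5\varepsilon_m$. Since $T_m$ is nonexpansive,

$$\big\|x^l-T_m^{\,l-k_m}\bar v_m\big\|\le\|x^{k_m}-\bar v_m\|+5\varepsilon_m<1. \tag{23}$$

Hence $\|x^l\|\le2$. By induction on $l$, inequality (23) holds at $l=k_{m+1}$. Combining it with (20) proves (22) for $m+1$.

The sequence $(v_m)$ contains a multiple of each $f_s$ of norm at least $1/2$. These points are at mutual distance at least $1/\sqrt2$. By (22), $\{x^k\}$ is not Cauchy. ∎

**Remark 21.** Let $(\eta_k)$ be a nonincreasing sequence in $[0,1)$, and let $n\ge2$. Consider perturbing (2) at step $k$ by at most $\eta_k$ times the step. Theorems 11 and 20 show that this can guarantee norm convergence to a solution, for all consistent problems and all stepsizes allowed in [4], if and only if $\inf_k\eta_k>0$.

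The condition $J_k\to\infty$ cannot be dropped from (3) either. Suppose that $J_k\le J$. Take the example with $\eta_k=0$ and rescale its starting point so that $2\|x^1\|<r_J$. Since the sets are cones, the whole unperturbed orbit is rescaled. Its diameter is less than $r_J$, so no clipping occurs. Algorithm 9 then follows this orbit and fails to converge in norm.
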